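\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Ex}{\mathbb{E}}

\title{Approximating the Capacitated Arc Routing Problem below 2\\ for Equal Demands and for Small Unsplittable Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Capacitated Arc Routing Problem (CARP), vehicles of capacity $k$ leave a depot to serve edges of an undirected graph, and the demand of an edge may not be split between vehicles. For equal demands, Zhao and Xiao obtained the approximation ratio $\frac52-\Theta(\frac1{\sqrt k})$ in 2025 and the ratio $2$ in 2026. We give a deterministic polynomial-time $(2-\eps_0)$-approximation algorithm for every $k$, where $\eps_0>0$ is a very small absolute constant. The same ratio holds for unequal, unsplittable demands, provided that no demand exceeds $\eps_0k$. In the latter setting, a ratio below $\frac32$ is NP-hard to achieve.
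\end{abstract}

\section{Introduction}
An instance of the \textsc{Capacitated Arc Routing Problem} (CARP) of \citet{GW} consists of an undirected graph with nonnegative edge costs $c$ and nonnegative integer edge demands $d$, a depot $v_0$, and a capacity $k$. The edges of positive demand are the \emph{customers}. We seek closed walks through $v_0$ of minimum total cost. Each customer must be assigned to one walk that traverses it, and no walk may receive demand more than $k$. In \emph{equal-demand} CARP, every customer has demand 1. If all customers have cost zero, we obtain the \textsc{Capacitated Vehicle Routing Problem} (CVRP). If $k=\infty$, we obtain the \textsc{Rural Postman Problem} (RPP).

\subsection{Related work}
The classical method for CVRP cuts a traveling salesman tour into feasible pieces. It gives the ratio $\frac52$ for equal demands \citep{HR,AG}. \citet{BTV} lowered this to $\frac52-\frac1{3000}$ by studying the instances on which the analysis is almost tight. Ratios below 2 have been obtained for special metrics, such as graphic metrics \citep{MZ}.

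For equal-demand CARP, \citet{Jansen} proved the ratio $\frac52-\frac{1.5}{k}$, and \citet{ZX25} improved it to $\frac52-\Theta(\frac1{\sqrt k})$. They also noted that the set cover algorithm of \citet{GLL} gives $1.792$ for $k=3$. Later, \citet{ZX26} used weighted matroid parity to construct a tour whose savings pay for its own partition. This gives the ratio 2 for equal-demand CVRP and CARP; see also the account of \citet{Wang}. Using that tour, \citet{Wang} obtained the ratio $\frac52$ for both problems with arbitrary demands. If all demands are at most $\theta k$ for a small $\theta$, partitioning the same tour gives $2+O(\theta)$.

\subsection{Our results}
We prove that there is an absolute constant $\eps_0>0$ such that CARP admits a deterministic $(2-\eps_0)$-approximation algorithm whenever the demands are equal or are all at most $\eps_0k$ (Theorem~\ref{main} and Table~\ref{res}). The result includes CVRP with such demands. We do not compute $\eps_0$, which is extremely small, and the running time is a polynomial of very high degree. We claim nothing for large unequal demands. The explicit bound $2-\frac1k$, which we use for small $k$, is a short consequence of the ideas of \citet{Jansen} and \citet{ZX26}.

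\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Demands & Previous ratio & Our ratio\\
\hline
Equal, $k=3$ & $1.792$ \citep{GLL} & $5/3$\\
Equal, any $k$ & $2$ \citep{ZX26} & $2-\max\{1/k,\eps_0\}$\\
Unequal, at most $\eps_0k$ & $2+O(\eps_0)$ (tour partitioning) & $2-\eps_0$\\
\hline
\end{tabular}
\caption{Approximation ratios for CARP.}\label{res}
\end{table}

The matroid parity construction covers the customers by pieces that we call \emph{petals}. Each petal has one cycle, which joins the depot to a distinguished customer, its \emph{peak}. We compute a second such cover, in which only a sparse sample of peaks is rewarded, and try three ways to improve it. If the first two fail, then almost every petal has about one vehicle load close to its peak, but cannot be served by one vehicle. The second vehicles are then almost empty. The third procedure joins them by a matching, as in the algorithm of \citet{Chr}. If this also fails, we show that the original cover already gives a ratio below 2.

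The plan of analyzing almost tight instances follows \citet{BTV}. The joining of two routes at their ends goes back to \citet{CW}.

\section{Preliminary}
By \citet{vB}, we may assume that the graph is complete and that $c$ is a metric, with zero distances allowed. As in \citet{ZX25}, we also assume that the set $E^*$ of customers is a perfect matching on the set $V$ of vertices other than $v_0$. A \emph{tour} is a closed walk through $v_0$, and $\OPT$ is the optimal cost. The \emph{height} of a point $v$ is $r(v)=c(v_0,v)$. For a customer $e=ab$, let $\delta(e)=\frac12(r(a)+c(e)+r(b))$. We use three known results.

\begin{lemma}[\citealp{Jansen}]\label{jitp}
For equal-demand CARP, a tour $H$ traversing all customers can be turned in polynomial time into a solution of cost at most $\frac2k\sum_{e\in E^*}\delta(e)+\frac{k-1}kc(H)$.
\end{lemma}

\begin{lemma}[\citealp{IK}]\label{ik}
Given weighted pairs of vectors over $\mathrm{GF}(2)$, one can find in polynomial time a minimum-weight set of pairs whose vectors form a basis, if such a set exists.
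\end{lemma}

\begin{lemma}[\citealp{ST}]\label{st}
A fractional assignment of jobs to machines can be rounded in polynomial time to an integral assignment within its support, such that the assignment cost does not increase and the load of each machine increases by at most the largest job size.
\end{lemma}

We also use the standard fact that $n$ pairwise independent uniform variables on $2^j$ values have an explicit sample space of size $O((n+2^j)^2)$.

Most of our work concerns the following auxiliary problem. The constant $\eps$ is fixed in Section~\ref{ours}.

\begin{definition}[Node problem]\label{node}
We are given a metric $c$ on a set $U$ of \emph{clients} and a depot $v_0$, and an integer $q\ge1/\eps$. We are also given a polynomial-time test for a family of \emph{admissible} subsets of $U$. The family is closed under taking subsets and contains all sets of size at most $q$. A \emph{solution} is a set of tours that serve admissible sets forming a partition of $U$. It is a \emph{reference solution} if no tour serves more than $(1+\eps)q$ clients.
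\end{definition}

For $S\subseteq U$, let $\Delta(S)=\frac2q\sum_{v\in S}r(v)$, and let $\Delta=\Delta(U)$. A walk may visit a client several times, but serves it at one specified visit. When we compare positions on a walk, a client stands for that visit. To \emph{cut} a tour at a visit $p$ is to add two edges between $p$ and $v_0$, at cost $2r(p)$. A client served at $p$ may go to either new tour. To \emph{partition} a tour is to divide its sequence of clients into consecutive admissible sets as cheaply as possible. This is done by dynamic programming.

\begin{lemma}\label{itp}
Suppose a tour serves $S$. Let $j\ge1$ and $Q\subseteq S$ with $|Q|\le q-j$. Partitioning the tour adds at most $\frac qj\Delta(S\setminus Q)$ to its cost. In particular, it adds at most $\Delta(S)$.
\end{lemma}
\begin{proof}
Number the clients of $S\setminus Q$ along the tour, and cut at those in one residue class modulo $j$. Every piece serves at most $j+|Q|\le q$ clients. Now average over the $j$ classes. For the last statement, take $Q=\emptyset$ and $j=q$.
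\end{proof}

\section{The Algorithms}
\subsection{The previous matroid parity algorithm}
We describe the tour construction of \citet{ZX26} in a form that allows arbitrary rewards.

A \emph{petal} is a connected graph with exactly one cycle, such that $v_0$ lies on the cycle and has degree two. One customer on the cycle is designated as the \emph{peak}. A \emph{flower} is a set of petals that share only $v_0$ and together contain all customers. Given a reward $b(e)$ for each customer, the \emph{value} of a flower $F$ is $2c(F)$ minus the rewards of its peaks.

\begin{lemma}\label{flower}
A flower of minimum value can be found in polynomial time.
\end{lemma}
\begin{proof}
Take a space over $\mathrm{GF}(2)$ with basis $\{x_v,y_v:v\in V\}$. For distinct $u,v\in V$, create an \emph{edge pair} $\{x_u+x_v,y_u+y_v\}$ of weight $2c(u,v)$ and a \emph{depot pair} $\{x_u,x_v\}$ of weight $2r(u)+2r(v)$. For each customer $e=uv$, create a \emph{peak pair} $\{y_u,y_v\}$ of weight $2c(e)-b(e)$.

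A set of pairs is a basis exactly when its edge pairs form a forest on $V$ in which each tree receives exactly one vector from the depot pairs and exactly one from the peak pairs. A basis cannot contain both the edge pair and the peak pair of a customer. Suppose it contains one of them for every customer. Then each tree has one depot edge and the peaks join the trees in pairs. We obtain a flower whose value is the weight of the basis, and every flower arises in this way. Subtracting a large number from the weights of both pairs of every customer forces an optimal basis to have this form. Now apply Lemma~\ref{ik}.
\end{proof}

Let $C$ be a petal with cycle $Z_C$. Its \emph{walk} $W_C$ goes around $Z_C$ once and traverses each other edge twice. Thus $c(W_C)=2c(C)-c(Z_C)$.

\begin{lemma}\label{smallk}
Equal-demand CARP has a $(2-\frac1k)$-approximation algorithm.
\end{lemma}
\begin{proof}
Use the rewards $2\delta(e)$. A cycle through $v_0$ and $e$ costs at least $2\delta(e)$, so the walks of a flower together cost at most its value. An optimal solution is a flower if we take a customer of largest $\delta$ as the peak of each tour. Its total reward $P$ satisfies $\frac2k\sum_e\delta(e)\le P\le\OPT$. Lemmas~\ref{flower} and~\ref{jitp} give a solution of cost at most $P+\frac{k-1}k(2\OPT-P)\le(2-\frac1k)\OPT$.
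\end{proof}

Lemma~\ref{flower} applies to the node problem if we regard each client as an edge of cost zero. Peaks are then clients, and a cycle may consist of two parallel edges.

\subsection{Our algorithm}\label{ours}
We now describe the algorithm for the node problem. CARP is reduced to it in Theorem~\ref{main}. Let $\eta$ be the reciprocal of a sufficiently large absolute integer constant, and put
\[
\kappa=\eta^5,\quad \Lambda=\kappa^{-3},\quad \zeta=\kappa^{20},\quad \alpha=\kappa^{21},\quad \gamma_1=\alpha^3,\quad \gamma_2=\kappa^2,\quad \nu=\gamma_1^{20},\quad \eps=\nu^3 .
\]
The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\eta$ or on the instance.

The \emph{shadow} of a client $w$ consists of the fairly high clients that lie almost on a shortest path to $w$:
\[
\Sh(w)=\{v\in U:\ r(v)\ge r(w)/3,\ \ r(v)+c(v,w)\le(1+\kappa^2)r(w)\}.
\]
We call $w$ \emph{starved} if $|\Sh(w)|<(1-\alpha)q$.

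Let $A$ be the union of $\Lambda$ independent samples of $U$. In each sample the clients are chosen pairwise independently, with a probability in $[1/q,2/q)$ that is a power of two. Give $t\notin A$ the reward 0. Give $t\in A$ the reward $2r(t)(1+\nu+\nu\alpha^2)$ if it is starved, and $2r(t)(1+\nu)$ otherwise. Let $F$ be a flower of minimum value for these rewards.

Consider a petal $C$ of $F$ with peak $t_C$. Put $R_C=r(t_C)$ if $t_C\in A$, and $R_C=0$ otherwise. Write $\Delta(C)$ for the $\Delta$-value of its clients. Its \emph{budget} is
\[
\beta(C)=2c(C)-2R_C+\Delta(C)\ \ge\ c(W_C)+\Delta(C).
\]
By Lemma~\ref{itp}, each petal can be served within its budget. Splitting $v_0$ into two leaves turns $C$ into a tree, and $\ell$ denotes distance in this tree. Number the clients along $W_C$. Let $f_C(\theta)$ be the cost of cutting at all clients with number congruent to $\theta$ modulo $q$. The average of $f_C$ is $\Delta(C)$.

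\paragraph{Procedure 1: local repair.}
For every set of one or two petals, try all ways to do the following.
\begin{enumerate}
\item Split their walks into at most 20 subwalks in total. A client served at a splitting point may go to either adjacent subwalk.
\item Optionally \emph{retrace} one subwalk. Its edges form a tree $Y$. Choose $u,u'\in Y$, and serve the same clients by a $u$--$u'$ walk through all of $Y$ of cost $2c(Y)-\ell(u,u')$.
\item Join the subwalks into a tour, in any order and directions, and partition it.
\end{enumerate}
The \emph{gain} $g(C)$ or $g(C,C')$ is the total budget minus the least cost found. It is nonnegative. Repeatedly select a set of largest gain among the unused petals, until all are used. This gives a solution. Let $y_C$ be the gain of the selected set containing $C$. Then
\begin{equation}\label{greedy}
g(C)\le y_C,\qquad g(C,C')\le\max\{y_C,y_{C'}\},\qquad f_C(\theta)\ge\Delta(C)-g(C)\ \text{ for all }\theta.
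\end{equation}
All solutions for one or two petals built in Lemmas~\ref{structure} and~\ref{conc} are covered by this search, up to shortcutting.

\paragraph{Procedure 2: reusing a light tour.}
This procedure has a parameter $\gamma\in\{\gamma_1,\gamma_2\}$. Let $m=\lceil\gamma^8q\rceil$. A client $v$ is \emph{near} $t$ if $c(v,t)\le\gamma r(t)/4$. A petal $C$ with $R_C>0$ is \emph{$\gamma$-weak} if both of the following hold:
\begin{itemize}
\item[(W1)] $W_C$ has a visit $z$ with $r(z)<(1-\gamma)R_C$ such that fewer than $m$ clients are served strictly between $z$ and $t_C$;
\item[(W2)] fewer than $m$ clients of $C$ are near $t_C$.
\end{itemize}

Make each petal a \emph{provider} or a \emph{receiver} by pairwise independent fair coins. Concatenate the walks of the receivers. Divide their clients into \emph{stretches} of $\gamma^{-2}q$ consecutive clients, with a uniformly random shift. Let $u$ be the power of two in $[\gamma^6q,2\gamma^6q)$, and let $V_1,V_2,\dots$ be pairwise independent and uniform in $\{0,\dots,u-1\}$. For each $j\ge2$, insert $u+V_j-V_{j-1}$ dummies before the $j$-th stretch. Number clients and dummies together, and cut at a uniformly random residue class modulo $q-4m$. A cut at a dummy is made at the next client, just before it is served. Every resulting tour serves at most $q-4m$ clients.

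Next, compute a maximum-weight matching between weak providers and clients in the chosen residue class. A provider $C$ may be matched to a client $v$ near $t_C$, with weight $R_C$. Serve the unmatched providers within their budgets.

For a matched provider $C$, consider the residues of the $m$ numbers adjacent to the number of $t_C$, on the side away from $z$. Cut $W_C$ at the cheapest of these residues and also at $z$. The tour serving $t_C$ now serves at most $2m$ clients. Split it into two walks from $t_C$ to $v_0$. Join both to $v$, and use them in place of the two depot edges of the cut at $v$. A receiver's tour gains at most $2m$ clients at each end, so we obtain a solution.

\paragraph{Procedure 3: parity repair.}
A petal $C$ with $R_C>0$ is \emph{concentrated} if it has a set $Q$ of clients with
\[
q/2\le|Q|\le q,\qquad \ell(v,t_C)\le\eta^4R_C\ \text{ for all }v\in Q,\qquad \Delta(C\setminus Q)\le\eta^4R_C .
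\]
To test this, take the highest clients within that distance, up to $q$ of them.

Split the tree of each concentrated petal at $t_C$ into two \emph{legs}, each containing a copy of $v_0$, and root both at $t_C$. A \emph{branch} of a leg consists of an edge leaving the set $\{v:\ell(v,t_C)\le\eta^4R_C\}$ and the subtree below that edge. It is \emph{long} if it has a vertex $v$ with $\ell(v,t_C)>\eta^2R_C$. The \emph{light tree} of the leg consists of its long branches and their paths to $t_C$. It contains $v_0$ and $t_C$.

Choose one leg of each concentrated petal by pairwise independent fair coins. Let $Q'$ consist of $\lceil\eta^2q\rceil$ members of $Q$, consecutive in the order of $W_C$, that span a shortest subwalk. Delete the long branches of the chosen leg from $C$ and double the remaining tree. Let this tour serve its clients outside $Q'$, and partition it.

Let $K$ be the union of the chosen light trees and of all non-concentrated petals, each of the latter with one depot edge removed. Then $K$ is a tree. Add a minimum-cost perfect matching $M$ on its odd-degree vertices. For each concentrated petal, add the subwalk spanning $Q'$ with both ends joined to $t_C$. Let an Euler tour of this graph serve all remaining clients, and partition it.

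\begin{algorithm}[ht]
\caption{The algorithm for the node problem}\label{alg}
\begin{algorithmic}[1]
\State\label{l1} Compute a flower of minimum value for the rewards $2r(v)$, and partition its walks.
\State\label{l2} Partition a $\frac32$-approximate traveling salesman tour \citep{Chr}.
\For{every outcome of $A$}
\State Compute $F$ and run Procedure 1.
\State Run Procedure 2 with $\gamma_1$ and with $\gamma_2$, and Procedure 3, for all outcomes of their random choices.
\EndFor
\State \Return the cheapest solution found.
\end{algorithmic}
\end{algorithm}

All sample spaces have size polynomial in $|U|+q$. Hence Algorithm~\ref{alg} is deterministic, and its running time is polynomial in $q$ and the input size.

\section{Performance Analysis}
Fix a reference solution $\T^*$, shortcut so that each tour visits only the clients it serves. We show that Algorithm~\ref{alg} returns a solution of cost at most $(2-\eps)c(\T^*)$. This is clear if $c(\T^*)=0$. So we scale to $c(\T^*)=1$ and assume, up to the contradiction in Lemma~\ref{core}, that
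\begin{equation}\label{assume}
\text{every solution computed by the algorithm costs more than }2-\eps .
\end{equation}

For $T\in\T^*$, let $R_T$ be its largest height and $|T|$ its number of clients. Put $s_T=|T|/((1+\eps)q)\le1$ and $P=\sum_T2R_T\le1$. Since $\T^*$ is a flower, line~\ref{l1} costs at most $2-P+\Delta$. Line~\ref{l2} costs at most $\frac32+\Delta$. Therefore $\Delta\ge\frac13$, and
\begin{equation}\label{tight}
0\le(1+\eps)\sum_T2R_T(1-s_T)+\frac2q\sum_T\sum_{v\in T}(R_T-r(v))=(1+\eps)P-\Delta\le2\eps .
\end{equation}

We first choose the sample. For $\gamma\in\{\gamma_1,\gamma_2\}$, divide the clients of each $T$ into consecutive \emph{blocks} of size $h=\lceil\gamma^4q\rceil$, the last of which may be incomplete. Call $t\in A$ \emph{$\gamma$-spoiled} if its block is incomplete, or spans a path of $T$ longer than $\gamma r(t)/4$, or contains another member of $A$. Let $X$ be the sum of $2R_T$ over the tours containing a starved member of $A$.

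\begin{lemma}\label{sample}
Some outcome of $A$ has the following properties.
\begin{enumerate}
\item[(1)] $\sum_{T:\,T\cap A=\emptyset}R_T+\sum_T\sum_{t\in T\cap A}(R_T-r(t))=O(\Lambda\eps)$.
\item[(2)] The starved clients have $\Delta$-value at most $2X+O(\kappa^3)$.
\item[(3)] For both values of $\gamma$, the $\gamma$-spoiled clients have total height $O(\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A client lies in $A$ with probability at most $2\Lambda/q$, and two given clients do with probability at most $(2\Lambda/q)^2$. By the second moment inequality, $A$ misses a set of $xq$ clients with probability at most $(1+x)^{-\Lambda}$.

By convexity, $(1+s_T)^{-\Lambda}\le1-s_T+2^{-\Lambda}$. Moreover, $2^{-\Lambda}\le\eps$ for small $\eta$. So by \eqref{tight}, the sum in (1) has expectation $O(\Lambda\eps)$.

Since $x(1+x)^{-\Lambda}\le1/\Lambda$, the starved clients on tours not counted in $X$ have expected $\Delta$-value at most $P/\Lambda\le\kappa^3$. The other starved clients have $\Delta$-value at most $(1+\eps)X$.

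The three kinds of spoiled clients have expected total heights $O(\Lambda\gamma^4)$, $O(\Lambda\gamma^3)$ and $O(\Lambda^2\gamma^4)$. For the second kind, note that $r(t)$ is at most $4/\gamma$ times the length of its block. All three bounds are $O(\gamma)$ because $\gamma\le\kappa^2$. Markov's inequality and a union bound finish the proof.
\end{proof}

Fix this $A$ and its flower $F$. Let $B=\sum_C2R_C$, and let $B_s$ be the same sum over the petals with a starved peak.

\begin{lemma}\label{budget}
It holds that $B\le c(F)\le3$, $\sum_C\beta(C)=2\pm O(\nu)$, $\sum_Cy_C=O(\nu)$, and
\[
\Delta-B\le\alpha^2(B_s-X)+O(\nu).
\]
\end{lemma}
\begin{proof}
We have $2R_C\le c(Z_C)$, so $B\le c(F)$. The value of $F$ lies between $(1-2\nu)c(F)$ and 2, so $c(F)\le3$.

View $\T^*$ as a flower. As the peak of each tour, take a starved member of $A$ if possible, and otherwise any member of $A$ if possible. By Lemma~\ref{sample}(1) and \eqref{tight}, the total reward is at least $(1+\nu)\Delta+\nu\alpha^2X-O(\Lambda\eps)$. The optimality of $F$ gives
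\[
\sum_C\beta(C)=2c(F)-B+\Delta\le2+\nu\,(B+\alpha^2B_s-\Delta-\alpha^2X)+O(\Lambda\eps).
\]
Procedure 1 costs at most $\sum_C\beta(C)-\frac12\sum_Cy_C$, and this exceeds $2-\eps$ by \eqref{assume}. The remaining statements follow, since $\Lambda\eps\le\nu^2$.
\end{proof}

\begin{lemma}\label{weak}
For $\gamma\in\{\gamma_1,\gamma_2\}$, the sum of $R_C$ over the $\gamma$-weak petals is $O(\gamma)$.
\end{lemma}
\begin{proof}
Consider Procedure 2. A receiver's client lies in the chosen residue class with probability $1/(q-4m)$. It begins a stretch other than the first with probability at most $\gamma^2/q$. In that case, a dummy just before it is chosen with probability $O(\gamma^6)$. So the receivers exceed their budgets by $O(\gamma^8)$ in expectation.

For a matched provider $C$, the residue used has $f_C\le\Delta(C)+qg(C)/m$, by \eqref{greedy} and averaging. The cut at $z$ costs at most $2(1-\gamma)R_C$. The replacement at $v$ saves $2r(v)-2c(v,t_C)\ge(2-\gamma)R_C$. Let $\omega$ be the weight of the matching. By Lemma~\ref{budget}, the expected cost is at most $2+O(\gamma^8+\nu/\gamma^8)-\gamma\,\Ex[\omega]$. Since $\nu\le\gamma^{16}$, assumption \eqref{assume} gives $\Ex[\omega]=O(\gamma^7)$.

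Now let $C$ be weak, with a peak that is not spoiled. All $h$ clients of the block of $t_C$ are near $t_C$. By (W2), at least $h/2$ of them lie in other petals. Fix the coins and the shift, and suppose that $h'$ clients of the block lie in receivers. Let $N$ count those in the chosen residue class, so that $\Ex[N]\ge h'/q$.

A client's number is congruent to at most $2\gamma^{-2}$ numbers in its own stretch, including itself. The numbers of two clients in stretches $i\ne j$ differ by a constant plus $V_j-V_i$, so they are congruent with probability at most $1/u$. Hence
\[
\Ex[N^2]\le(2\gamma^{-2}+h/u)\,\Ex[N]\le4\gamma^{-2}\,\Ex[N],\qquad\text{and so}\qquad \Pr[N\ge1]\ge\frac{\gamma^2h'}{4q}.
\]
Averaging over the coins, with probability $\Omega(\gamma^6)$ the petal $C$ is a provider and $N\ge1$. Unspoiled peaks have disjoint blocks, so all petals for which this happens can be matched at once. Thus the weak petals with unspoiled peaks have $\sum R_C=O(\gamma)$. Lemma~\ref{sample}(3) bounds the others.
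\end{proof}

Suppose that $R_C>0$ and $C$ is not $\gamma$-weak. Then $C$ has at least $m$ clients of height at least $(1-\gamma)R_C$. Indeed, if (W1) fails, there are $m$ such clients directly before $t_C$ and $m$ directly after it. If (W2) fails, take the clients near $t_C$. It follows that
\begin{equation}\label{lower}
\Delta(C)\ge2(1-\gamma)R_C-g(C)/\gamma^8 .
\end{equation}
To see this, suppose that $D=2(1-\gamma)R_C-\Delta(C)$ is positive. The terms $f_C(\theta)-\Delta(C)+g(C)$ are nonnegative and sum to $qg(C)$. A residue containing $j$ of these high clients contributes at least $jD$. So $mD\le qg(C)$.

Call $C$ \emph{regular} if $R_C>0$, $C$ is not $\gamma_1$-weak, $\Delta(C)\le2(1+\alpha)R_C$, and $y_C\le\gamma_1^{10}R_C$.

\begin{lemma}\label{regular}
It holds that $\sum_C|\Delta(C)-2R_C|=O(\alpha^2)$ and $X\le B_s+O(\alpha)$. The sum of $R_C+\Delta(C)$ over the non-regular petals is $O(\alpha)$.
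\end{lemma}
\begin{proof}
Write $x_+=\max\{x,0\}$. Lemmas~\ref{budget} and~\ref{weak} and inequality \eqref{lower}, with $\gamma=\gamma_1$, give $\sum_C(2R_C-\Delta(C))_+=O(\alpha^3)$. By Lemma~\ref{budget},
\[
0\le\sum_C(\Delta(C)-2R_C)_+\le\Delta-B+O(\alpha^3)\le\alpha^2(B_s-X)+O(\alpha^3).
\]
This proves the first two statements. It also shows that the petals with $\Delta(C)>2(1+\alpha)R_C$ have $\sum R_C=O(\alpha)$. Lemmas~\ref{budget} and~\ref{weak} bound $\sum R_C$ for the other non-regular petals. The first statement then bounds $\sum\Delta(C)$.
\end{proof}

The next lemma is the key to the analysis. It says that the demand of a regular petal lies along two almost shortest paths to the peak.

\begin{lemma}\label{structure}
Let $C$ be regular, and write $R=R_C$ and $t=t_C$. There are a visit $z^-$, a client $x^*$ and a visit $z^+$, in this order on $W_C$, and between $(1-\alpha)q$ and $q$ disjoint sets of clients, called \emph{classes}, with the properties below. The \emph{core clients} are those served strictly between $z^-$ and $z^+$. The two \emph{sides} are the subwalks from $z^-$ to $x^*$ and from $x^*$ to $z^+$. A client is \emph{typical} if it lies in a class.
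\begin{enumerate}
\item[(1)] We have $r(z^\pm)=O(\alpha R)$ and $r(x^*)=R\pm O(\alpha R)$. Each side serves at most $q$ core clients, counting $x^*$, and at most $\alpha q$ of them are not typical.
\item[(2)] A class consists of one core client, or of two core clients on different sides with exactly $q-1$ clients between them. Its heights sum to $R\pm O(\alpha R)$. The non-typical clients of $C$ have $\Delta$-value $O(\alpha R)$.
\item[(3)] Let $S$ be a class or $\{x^*\}$. Then $W_C$ can be cut into tours of at most $q$ clients, of total cost at most $\beta(C)+O(\alpha R)$, so that the cuts from $z^-$ to $z^+$ are exactly $z^-$, $z^+$ and $S$.
\item[(4)] We have $\ell(x^*,t)=O(\zeta R)$. If $x$ and $x'$ lie on the same side and each is typical or equals $x^*$, then $\ell(x,x')\le|r(x)-r(x')|+O(\zeta R)$.
\item[(5)] The clients of $C$ of height more than $R/4$ do not form an admissible set.
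\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{theproof}.
\end{proof}

Let $\mathcal G$ be the set of petals that are both regular and concentrated.

\begin{lemma}\label{conc}
The sum of $R_C+\Delta(C)$ over the petals outside $\mathcal G$ is $O(\kappa)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{regular}, it suffices to bound $\sum R_C$ over the regular petals outside $\mathcal G$. Properties (1)--(4) below refer to Lemma~\ref{structure}.

Each class of a regular petal $C$ has a member of height at least $R_C/3$. By property (4), this member lies in $\Sh(t_C)$. So $t_C$ is not starved. Lemma~\ref{regular} now gives $B_s=O(\alpha)$ and $X=O(\alpha)$. By Lemma~\ref{sample}(2), the starved clients have $\Delta$-value $O(\kappa^3)$.

Call a class \emph{split} if it has two members of height at least $\kappa R_C$. Suppose that at most $\kappa q$ classes of $C$ are split, and let $Q$ contain the highest member of each other class. By properties (2) and (4), we have $\ell(v,t_C)=O(\kappa R_C)$ for $v\in Q$, and $\Delta(C\setminus Q)=O(\kappa R_C)$. So $C$ is concentrated.

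It remains to treat the petals with more than $\kappa q$ split classes. If every split class of $C$ has a starved member, these members have $\Delta$-value at least $2\kappa^2R_C$. Such petals therefore have $\sum R_C=O(\kappa)$. The $\gamma_2$-weak petals have $\sum R_C=O(\kappa^2)$. Let $\mathcal N$ be the set of remaining petals.

For $C\in\mathcal N$, write $R=R_C$ and choose a split class $\{w,w'\}$ with no starved member. Cut at this class as in property (3). The two end pieces of the core serve at most $q$ clients together, including $w$ and $w'$. Name $w$ so that its end piece serves at most $q/2$. All members of $\Sh(w)$ have heights in $[\kappa R/3,(1-\kappa/2)R]$.

If two tours have depot edges at $x$ and $x'$, we may replace these edges by the edge $xx'$. This \emph{join} saves $s(x,x')=r(x)+r(x')-c(x,x')$.

\begin{claim}\label{disjoint}
The shadows $\Sh(w)$ of different petals of $\mathcal N$ are disjoint.
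\end{claim}
\begin{proof}[Claim Proof]
If $v\in\Sh(w_1)\cap\Sh(w_2)$, then
\[
s(w_1,w_2)\ge2r(v)-\kappa^2(r(w_1)+r(w_2))\ge\tfrac12\max_ir(w_i)\ge\tfrac\kappa2\max_iR_{C_i}.
\]
Joining the two end pieces gives $g(C_1,C_2)\ge\frac\kappa3\max_iR_{C_i}$. This contradicts \eqref{greedy} and regularity.
\end{proof}

Call a client \emph{ordinary} if it is typical in some regular petal $C'$ and has height at least $\kappa^{18}R_{C'}$. By Lemma~\ref{regular} and property (2), all other clients together have $\Delta$-value $O(\kappa^{18})$.

\begin{claim}\label{own}
Every ordinary $v\in\Sh(w)$ lies in $C$, on the same side as $w$.
\end{claim}
\begin{proof}[Claim Proof]
Let $C'$ be the petal of $v$. Then $R_{C'}\le\kappa^{-18}R$, so the error terms for $C'$ are $O(\kappa^2R)$, and so is $y_{C'}$. Let $x$ be a typical client on the side of $v$, or the client $x^*$ of $C'$. Property (4) and $v\in\Sh(w)$ give
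\begin{equation}\label{save}
s(w,x)\ge r(w)-c(w,v)+r(x)-c(v,x)\ge2\min\{r(v),r(x)\}-O(\kappa^2R).
\end{equation}

Suppose that $C'=C$ and $v$ lies on the side of $w'$. By \eqref{save}, joining the two end pieces at $w$ and $w'$ gives $g(C)\ge\kappa R/2$, a contradiction.

Suppose that $C'\ne C$. By property (1), we can divide the side of $v$ into at most three intervals, each with at most $q/2$ core clients, using typical clients as dividing points. Let $x_0,x_1,\dots$ be the ends of the intervals, from $z^-$ or $z^+$ to $x^*$. The numbers $\min\{r(v),r(x_i)\}$ begin at $O(\kappa^2R)$ and end at $r(v)-O(\kappa^2R)$. So for some $i$,
\[
\min\{r(v),r(x_i)\}-r(x_{i-1})\ge r(v)/3-O(\kappa^2R).
\]
Cut $C'$ as in property (3), at the class of $x_i$ or at $x_i=x^*$. Cut it also at $x_{i-1}$. Join the interval between these two cuts, at $x_i$, to the end piece of $w$. The new tour serves at most $q$ clients. By \eqref{save}, $g(C,C')\ge\frac23r(v)-O(\kappa^2R)\ge\kappa R/5$. This contradicts \eqref{greedy}.
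\end{proof}

Since $C$ is not $\gamma_2$-weak, it has at least $\kappa^{16}q$ clients of height at least $(1-\kappa^2)R$. By property (2), all but $O(\alpha q)$ of them are typical, and the typical ones lie in distinct classes. No such class meets $\Sh(w)$, because one member is too high and any other is too low. Each remaining class has at most one member on the side of $w$. By Claim~\ref{own}, $\Sh(w)$ has at most $q-\kappa^{16}q+O(\alpha q)$ ordinary members.

As $w$ is not starved, $\Sh(w)$ has at least $\kappa^{16}q/2$ members that are not ordinary. Their $\Delta$-value is at least $\kappa^{17}R/3$. By Claim~\ref{disjoint}, $\sum_{C\in\mathcal N}\kappa^{17}R_C=O(\kappa^{18})$, as required.
\end{proof}

\begin{lemma}\label{core}
Algorithm~\ref{alg} returns a solution of cost at most $(2-\eps)c(\T^*)$.
\end{lemma}
\begin{proof}
We derive a contradiction from \eqref{assume} in three steps.

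\textbf{Step 1: the cost of Procedure 3.}
Let $C$ be concentrated. A long branch costs at least $(\eta^2-\eta^4)R_C$, and its path to $t_C$ costs at most $\eta^4R_C$. So the light tree and the tree that is doubled have total cost $(1+O(\eta^2))c(C)$. The closed walk for $Q'$ costs $O(\eta^2)c(C)$, because $Q$ contains $\Omega(\eta^{-2})$ disjoint candidates for $Q'$. By Lemma~\ref{itp}, applied with $Q\setminus Q'$ and $j=|Q'|$, partitioning the doubled tree adds at most $\eta^2R_C$. The clients of $C$ left to the Euler tour have $\Delta$-value $O(\eta^2R_C)$.

The non-concentrated petals have $\Delta$-value $O(\kappa)$ by Lemma~\ref{conc}. Also $2c(F)=\sum_C\beta(C)+B-\Delta\le2+O(\alpha^2)$. So Procedure 3 costs at most $2+O(\eta^2)-(c(K)-c(M))$. By \eqref{assume}, for every outcome of its coins,
\begin{equation}\label{nojoin}
c(K)-c(M)\le O(\eta^2).
\end{equation}

\textbf{Step 2: comparing edges of $\T^*$ with paths of $F$.}
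A \emph{segment} of $C\in\mathcal G$ is a maximal subpath of a tour of $\T^*$ whose vertices are clients of $C$. Its clients form an admissible set. Select the segment containing $t_C$. By Lemma~\ref{structure}(5), another segment of $C$ contains a client of height more than $R_C/4$. Select one such segment too. Let $J$ be the set of edges of $\T^*$ that leave selected segments. Each edge of $J$ joins two different petals, or a petal and $v_0$. By an \emph{end} we mean an incidence of an edge of $J$ with a vertex.

We assign to each end $u$ a vertex $\hat u$ and a path $\pi(u)$ from $v_0$ to $\hat u$.
\begin{itemize}
\item If $u=v_0$ or its petal is not concentrated, then $\hat u=u$, and $\pi(u)$ is the path in $K$.
\item Otherwise $u$ lies in a leg of a concentrated petal $C$, where we count $t_C$ in one fixed leg. Let $\hat u=u$ if $u$ lies in the light tree of this leg, and $\hat u=t_C$ if not. Let $\pi(u)$ be the path in this light tree.
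\end{itemize}
If $\hat u\ne u$, then $c(u,\hat u)\le\eta^2R_C\le2\eta^2r(u)$. The selected segments of $C$ have four ends, each of height at most $c(C)$. So all ends have total height at most $8c(F)+c(J)=O(1)$, and
\begin{equation}\label{proxy}
\sum_{u}c(u,\hat u)=O(\eta^2).
\end{equation}
For an edge $a$ of $F$, let $n(a)$ count the ends $u$ with $a\in\pi(u)$. Put $\Gamma=\sum_ac(a)\min\{n(a),5\}$. We claim that
\begin{equation}\label{gamma}
\Gamma\le c(J)+O(\eta).
\end{equation}

Call $e\in J$ \emph{available} if each of its ends in a concentrated petal lies in the chosen leg. This has probability $\frac12$ or $\frac14$. Activate the available edges independently, each with probability $\eta/\Pr[e\text{ is available}]\le4\eta$. Then every edge of $J$ is active with probability exactly $\eta$.

Call $a\in K$ \emph{odd} if it lies on an odd number of the paths $\pi(u)$ of ends of active edges. Remove the odd edges from $K$, and add $\hat u\hat v$ for every active edge $uv$. This preserves the parity of all degrees, so the resulting edge set costs at least $c(M)$.

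Fix an edge $a$ and the chosen legs. Let $p_e$ be the activation probability of $e$, which is zero if $e$ is not available. The probability that $a$ is odd is $\frac12(1-\prod_e(1-2p_e))$, where $e$ ranges over the $n(a)$ edges having a path through $a$. This expression does not increase if we keep only a fixed set of $\min\{n(a),5\}$ of these edges. It is then at least $(1-16\eta)\sum_ep_e$. Averaging over the legs and using \eqref{proxy}, we obtain
\[
\Ex[c(K)-c(M)]\ge\eta(1-16\eta)\Gamma-\eta\,\bigl(c(J)+O(\eta^2)\bigr).
\]
Together with \eqref{nojoin} and $c(J)\le1$, this proves \eqref{gamma}.

\textbf{Step 3: a flower of small value.}
Delete $J$ from $\T^*$. For each end $u$ in a selected segment, add the edge $v_0u$, which costs at most $c(\pi(u))+c(u,\hat u)$. For each other end $u$, add $u\hat u$. Add also one copy of the union of the paths $\pi(u)$ of these other ends.

An edge $a$ of $F$ is charged by at most four ends of selected segments, and once for all other ends together. So it is charged at most $\min\{n(a),5\}$ times. By \eqref{proxy} and \eqref{gamma}, the new graph costs at most $1+O(\eta)$. It is connected, and the selected segments have become cycles that share only $v_0$.

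Delete edges outside these cycles until all remaining such edges are bridges. Each cycle, with the trees attached at its clients, is now a petal. Take the highest client of the cycle as its peak. Any remaining tree hangs from $v_0$ by one edge $v_0u$. Double that edge and take $u$ as the peak. For the rewards $2r(v)$, this does not change the value.

We obtain a flower of value at most $2+O(\eta)-\frac52\sum_{C\in\mathcal G}R_C$. By Lemmas~\ref{regular} and~\ref{conc}, $\sum_{C\in\mathcal G}2R_C\ge\Delta-O(\kappa)$. Hence line~\ref{l1} costs at most $2-\Delta/4+O(\eta)$. Since $\Delta\ge\frac13$, this contradicts \eqref{assume} for small $\eta$.
\end{proof}

We now return to CARP. We replace each customer by many clients spread along it. Such subdivisions are used to reduce RPP to the traveling salesman problem \citep{Lampis,Li}. Here we must also reassemble the demands.

\begin{theorem}\label{main}
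There is an absolute constant $\eps_0>0$ such that the following problems have deterministic polynomial-time approximation algorithms:
\begin{enumerate}
\item[(1)] CARP in which every demand is at most $\eps_0k$, with ratio $2-\eps_0$;
\item[(2)] equal-demand CARP with any capacity $k$, with ratio $2-\max\{\frac1k,\eps_0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (2) follows from Lemma~\ref{smallk} if $k<1/\eps_0$, and from part (1) otherwise.

For part (1), let $\eps_0=\eps/10$, $N=2|E^*|/\eps_0^2$ and $q=(1-\eps_0)N$. Subdivide each customer $e$ into $n_e+1$ equal parts by $n_e=\lceil Nd(e)/k\rceil+1/\eps_0$ clients, and use the shortest-path metric. Call a set of clients admissible if it has size at most $q$, or if the customers that it meets have total demand at most $k$. This instance has polynomial size, even if the demands are written in binary.

Let each tour of an optimal CARP solution serve all clients on its customers. This set is admissible, and its size is at most
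\[
N+|E^*|(1+1/\eps_0)\le(1+\eps_0)N\le(1+\eps)q .
\]
So we have a reference solution. By Lemma~\ref{core}, Algorithm~\ref{alg} finds tours of total cost at most $(2-\eps)\OPT$.

Expand these tours into walks in the subdivided graph. Delete every excursion that enters a customer and returns to the same endpoint without reaching the other, and straighten the full traversals. This leaves walks in the original graph. Let $x_{ie}$ be the fraction of the clients on $e$ that were served by tour $i$. If $x_{ie}>0$, then walk $i$ visits an endpoint of $e$. So it can serve $e$ at an extra cost $a_{ie}$, where $a_{ie}=0$ if the walk traverses $e$ and $a_{ie}=2c(e)$ otherwise.

An excursion that served $j$ clients on $e$ had length at least $2jc(e)/(n_e+1)$. Therefore $\sum_{i,e}a_{ie}x_{ie}$ is at most $1+\eps_0$ times the deleted length. Round $x$ by Lemma~\ref{st}, with job sizes $d(e)$ and costs $a_{ie}$.

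A tour with at most $q$ clients has fractional load at most $qk/N=(1-\eps_0)k$, so its final load is at most $k$. Any other tour meets customers of total demand at most $k$, and it receives only such customers. Thus the result is feasible. It costs at most $(1+\eps_0)(2-\eps)\OPT\le(2-\eps_0)\OPT$.
\end{proof}

\section{Proof of Lemma~\ref{structure}}\label{theproof}
We drop the subscript $C$, and write $\gamma=\gamma_1$, $m=\lceil\gamma^8q\rceil$ and $g=g(C)\le\gamma^{10}R$. By regularity and \eqref{lower}, $\Delta(C)=2R\pm O(\alpha R)$. So every solution for $C$ covered by Procedure 1 costs at least
\begin{equation}\label{star}
\beta(C)-g\ \ge\ c(W)+2R-O(\alpha R).
\end{equation}

Partitioning $W$ costs at most $c(W)+\Delta(C)$, so $c(Z)\le2R+g$. Thus both parts of $Z$ between $v_0$ and $t$ have length at most $R+g$. For a vertex $u$ of $C$, let $a(u)$ be the first vertex of $Z$ on the tree path from $u$ to $t$. Then
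\begin{equation}\label{attach}
\ell(a(u),t)\le R+g-r(a(u))\qquad\text{and}\qquad \ell(u,a(u))\le c(u,a(u))+g .
\end{equation}
For the second inequality, retrace the tree hanging at $a(u)$ that contains $u$, starting at $a(u)$ and ending at $u$. Return directly to $a(u)$. This shortens $W$ by $\ell(u,a(u))-c(u,a(u))$, and Lemma~\ref{itp} still applies.

Call a residue $\theta$ \emph{good} if $f(\theta)\le\Delta(C)+\alpha R$. Call a client good if its residue is good. By \eqref{greedy}, $\sum_\theta(f(\theta)-\Delta(C))_+\le qg$. So at most $\gamma^{10}q/\alpha\le\alpha q$ residues are not good, and their $f$-values sum to $O(\gamma^{10}qR/\alpha)$. In particular,
\begin{equation}\label{few}
\text{at most $m/10$ clients of height at least $\alpha R$ are not good.}
\end{equation}

\begin{claim}\label{high}
Let $x$ and $y$ be good clients of height at least $(1-\zeta)R$. Every visit $p$ between them has height at least $R-O(\zeta R)$.
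\end{claim}
\begin{proof}[Claim Proof]
Say $x$ comes first. Cut at $p$, at the clients of the residue of $y$ that precede $p$, and at the clients of the residue of $x$ that follow $p$. This gives tours of at most $q$ clients. The cuts other than $p$ do not include $x$ or $y$ in their respective residues, so they cost $O(\zeta R)$. Now apply \eqref{star}.
\end{proof}

\paragraph{The core and the classes.}
Since $C$ is not $\gamma$-weak, one of two cases holds.

\textbf{Case 1: (W1) fails.} Let $x^*=t$. By \eqref{few}, there is a good client $x_L$ among the $m$ clients directly before $t$, and a good client $x_R$ among the $m$ clients directly after $t$.

\textbf{Case 2: (W2) fails.} By \eqref{few}, at least $9m/10$ clients near $t$ are good. Let $x_L$, $x^*$ and $x_R$ be the first, a median and the last of them. Their numbers differ by at least $m/3$.

In both cases $x_L$ and $x_R$ have height at least $(1-\gamma)R$. So the other clients of their residues have total height $O(\alpha R)$. The \emph{outer cuts} are the cuts at the clients $q,2q,\dots$ places before $x_R$, and $q,2q,\dots$ places after $x_L$. They cost $O(\alpha R)$. By Claim~\ref{high}, none of them lies between $x_L$ and $x_R$.

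Let $z^-$ be the outer cut $q$ places before $x_R$, or the start of $W$ if there is none. Define $z^+$ symmetrically. Give each client at an outer cut to the piece farther from $x^*$. Then every piece outside the core serves at most $q$ clients, and each side serves at most $q$ core clients. In Case 2, each side serves at most $q-m/3$.

The outer cuts together with the core clients of any one residue give a solution. By \eqref{star}, the heights of these core clients sum to at least $R-O(\alpha R)$. For each good residue, let its core clients form a class. Their heights sum to at most $f(\theta)/2\le R+O(\alpha R)$. A side contains at most one core client of each residue. Finally, the typical clients have $\Delta$-value at least $2R-O(\alpha R)$. This proves properties (1), (2) and (3). It also shows that
\begin{equation}\label{outside}
\text{every good client outside the core has height }O(\alpha R).
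\end{equation}

\paragraph{Property (5).}
Make the outer cuts. Cut also at the last visit of height at most $R/4$ before $x^*$, and at the first such visit after $x^*$. These two visits lie on the sides, and all clients strictly between them have height more than $R/4$. If property (5) failed, we would have a solution of cost at most $c(W)+R+O(\alpha R)$. This contradicts \eqref{star}.

\paragraph{Property (4).}
We prove its two statements in turn.

\begin{claim}\label{close}
It holds that $\ell(x^*,t)=O(\zeta R)$.
\end{claim}
\begin{proof}[Claim Proof]
Only Case 2 needs a proof. By symmetry, suppose that $x^*$ precedes $t$. It suffices to show that all visits between them have height at least $R-O(\zeta R)$. Indeed, $a(x^*)$ is among these visits and $c(x^*,t)\le\gamma R/4$, so \eqref{attach} then gives the claim.

Let $z_1$ be the last visit before $t$ of height less than $(1-\zeta)R$. We are done if $z_1$ precedes $x^*$. We are also done if a good client is served after $z_1$ and no later than $t$, by Claim~\ref{high} applied to $x^*$ and that client. Otherwise, by \eqref{few}, at most $m/10$ clients are served after $z_1$ and no later than $t$. We show that this is impossible.

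Make the outer cuts and cut at $z_1$. Let one tour follow $W$ from $z^-$ to $x^*$, jump to $t$, and follow $W$ backwards to $z_1$. It serves at most $q-m/3+m/10$ clients.

If $t$ precedes $z^+$, let a second tour follow $W$ backwards from $z_1$ to $x^*$, jump to $t$, and continue to $z^+$. It serves only clients of one side.

If $t$ follows $z^+$, then $z_1$ is $z^+$ or a later visit. Cut also at the first visit $z_2$ after $t$ of height at most $\zeta R/2$. No outer cut lies strictly between $z_1$ and $z_2$. By \eqref{few} and \eqref{outside}, at most $m/10$ clients are served strictly between $t$ and $z_2$. Let the second tour follow $W$ backwards from $z^+$ to $x^*$, jump to $t$, and continue to $z_2$. It serves at most $q-m/3+m/10$ clients. All other tours are parts of the pieces outside the core.

In either case we obtain a solution of cost at most
\[
c(W)+O(\alpha R)+2(1-\zeta)R+\zeta R+2c(x^*,t)\le c(W)+2R-\zeta R+O(\alpha R).
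\]
As $\alpha=\kappa\zeta$, this contradicts \eqref{star}.
\end{proof}

By symmetry, it remains to consider the side from $z^-$ to $x^*$. Let $L$ be the tree path from $z^-$ to $x^*$. By \eqref{attach}, $\ell(z^-,t)\le R+r(z^-)+2g$. By Claim~\ref{close}, $L$ has length at most $R+O(\zeta R)$. It rises from height $O(\alpha R)$ to height $R\pm O(\alpha R)$. Hence
\begin{equation}\label{line}
\ell(p,p')\le|r(p)-r(p')|+O(\zeta R)\qquad\text{for all }p,p'\in L .
\end{equation}

\begin{claim}\label{onpath}
Every typical client $x$ of this side is within tree distance $O(\zeta R)$ of $L$.
\end{claim}
\begin{proof}[Claim Proof]
Make the outer cuts and cut at $x^*$. Retrace this side so that it runs from $z^-$ to $x$, and return to the depot from $x$. This changes the cost by at most $\ell(z^-,x^*)-r(x^*)-\ell(z^-,x)+r(x)$. By \eqref{star},
\[
\ell(z^-,x)\le r(x)+O(\zeta R).
\]

Let $p$ be the first vertex of $L$ on the tree path from $x$ to $x^*$. Then $W$ visits $p$ between $x$ and $x^*$. Take the outer cuts and the cuts at the class of $x$, and move the cut at $x$ forward to this visit. The piece before it stays within one side, and the piece after it shrinks. So we still have a solution, and \eqref{star} gives $r(p)\ge r(x)-O(\alpha R)$. Therefore
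\[
\ell(x,p)=\ell(z^-,x)-\ell(z^-,p)\le r(x)+O(\zeta R)-(r(p)-r(z^-))=O(\zeta R).\qedhere
\]
\end{proof}

Claims~\ref{close} and~\ref{onpath} and inequality \eqref{line} give property (4). This completes the proof of Lemma~\ref{structure}.

\section{A Note on Small Demands}
A natural way to handle small unsplittable demands is to reserve part of the capacity and solve the remaining instance with splitting allowed. This alone cannot prove Theorem~\ref{main}(1). If all customers lie at one point and have total demand exactly $k$, then any reduction of the capacity at least doubles the optimum. For this reason, Definition~\ref{node} keeps an exact feasibility test, which is needed for Lemma~\ref{structure}(5).

Small demands also do not remove the packing obstacle. The following is a padded version of the usual reduction from \textsc{Partition} \citep{GW}.

\begin{lemma}
For every fixed $\theta>0$, CARP with all demands at most $\theta k$ is NP-hard to approximate within a ratio below $\frac32$.
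\end{lemma}
\begin{proof}
Take a \textsc{Partition} instance with sum $2D$, and let $j=\lceil1/\theta\rceil$. Use its numbers as demands, add $2j$ demands of size $2D+1$, and set $k=j(2D+1)+D$. Make all customers edges of cost zero at one point of height 1. A vehicle holds at most $j$ of the added demands. So $\OPT=4$ if a partition exists, and $\OPT\ge6$ otherwise.
\end{proof}

\section{Conclusion}
We have shown that CARP can be approximated within a constant strictly below 2 when the demands are equal, and also when they are unequal, unsplittable and at most $\eps_0k$. The proof loses a power of its parameter at several steps, so a sizable improvement over 2 seems to need a different argument. It also remains open whether the ratio 2 can be reached for arbitrary demands.

\end{document}
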